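\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newcommand{\grad}{\mathsf{grad}\,}
\newcommand{\Hess}{\mathsf{Hess}\,}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A No-Arbitrage Obstruction in Riemannian Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

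\begin{document}
\maketitle

\begin{abstract}
The theory of Riemannian bilevel optimization assumes one metric in which all lower level objectives are geodesically strongly convex. The bilevel problem itself does not depend on this metric, so we ask whether a suitable metric always exists when the lower level is well posed. For a single Polyak--\L{}ojasiewicz (PL) function the answer is known to be yes. We show that it is no for weighted sums of three losses. The obstruction is a no-arbitrage law: when three geodesically convex losses trade off along a tripod, their three exchange rates must multiply to one. The law is exact, stable under perturbation, and free of dimension and curvature. As an application, an arbitrarily small twist of the weights in a robust Karcher mean problem with three $2\times2$ matrices leaves the lower level uniformly PL, and even strictly convex for an affine connection. Yet no Riemannian metric makes it convex, either on the original manifold or on any overparametrization.
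\end{abstract}

\section{Introduction}
Many bilevel problems, such as data reweighting, regularization tuning and distributionally robust estimation, use the upper level variable to weight a finite family of losses. They have the form
\begin{equation}\label{problem}
\begin{aligned}
&\min_{x\in\Delta_m}\ \Phi(x):=F(x,y^*(x))\\
&\text{ s.t. } y^*(x)=\argmin_{y\in\N}\ g(x,y):=\sum_{i=1}^m x_i\ell_i(y),
\end{aligned}
\end{equation}
where $\Delta_m$ is the probability simplex and $\ell_1,\dots,\ell_m$ are smooth functions on a connected manifold $\N$. \citet{LM} developed hypergradient methods for bilevel problems on manifolds, and both of their applications, the robust Karcher mean and robust covariance estimation, are of this form. Their analysis assumes that $\N$ is a Hadamard manifold on which every $g(x,\cdot)$ is geodesically strongly convex.

Once the losses are given, neither $y^*$ nor $\Phi$ depends on the metric of $\N$. The hypergradient formula of \citet[Proposition 3.1]{LM} does not depend on it either, since the Hessian is evaluated at a critical point. The formula is valid under the following metric-free condition.

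\begin{definition}[Well-posed lower level]
The lower level of \eqref{problem} is well posed if, for every $x$, the function $g(x,\cdot)$ has compact sublevel sets and exactly one critical point, at which its Hessian is positive definite.
\end{definition}

The metric is thus a certificate that we are free to choose. This leads to the question of this paper:
\begin{center}
\emph{Is every well-posed lower level problem geodesically convex in some Riemannian metric?}
\end{center}
One function at a time, the evidence is positive. \citet[Theorem 1.10]{BCR} proved that a smooth, globally PL function on a complete contractible manifold is geodesically convex in some complete metric, which can be taken Euclidean if the minimizer is unique. A bilevel problem, however, needs the same metric for all $x$.

\subsection{Main results}
We answer the question in the negative and identify the invariant responsible.

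Our first result is a no-arbitrage law (Theorem \ref{thm_law}). Suppose that three losses trade off, up to an error $\eps$, along a tree with three legs, as the squared distances to three far apart points do in negative curvature. Each pair of legs then has an exchange rate $a_k$, defined from function values alone. If some Riemannian metric makes the losses convex, then
\[
|\log(a_1a_2a_3)|\le C\sqrt{\eps}
\]
for an absolute constant $C$. No bound on dimension, curvature, smoothness or strong convexity is assumed. Conversely, rates with $a_1a_2a_3=1$ are realized on the hyperbolic plane for every $\eps$.

Our second result applies the law to the robust Karcher mean of three points at mutual distance $L$, in hyperbolic space or among $2\times2$ positive definite matrices (Theorem \ref{thm_karcher}). We tilt each side of the weight simplex about its midpoint with slope $\theta$. For $\theta=0$ this is the geodesically strongly convex problem of \citet[Section 6.1]{LM}. For $CL^{-1/10}\le|\theta|\le1/6$ the lower level remains well posed and uniformly PL, but no Riemannian metric, complete or not, makes it convex. This persists if we overparametrize by a manifold of any dimension and also perturb the losses.

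The obstruction cannot be detected locally or by affine connections. Every well-posed problem with three losses is strictly convex for a torsion-free connection, and is Euclidean convex in a chart around each point (Proposition \ref{prop_connection}). Table \ref{table} summarizes the picture.

\begin{table}[ht]
\centering\small
\begin{tabular}{c||c|c}
\hline
 & One PL function with a unique minimizer & Three losses, well posed\\
 & \citep{BCR} & and uniformly PL (this paper)\\
\hline\hline
Local convex charts & exist & exist\\ \hline
Affine connection & exists & exists\\ \hline
Riemannian metric & exists, and is flat & need not exist\\ \hline
Metric on a lift & exists & need not exist\\ \hline
\end{tabular}
\caption{Geometric structures that make all the objectives convex at once.}
\label{table}
\end{table}

\subsection{Related works}
\textbf{Bilevel optimization on manifolds}. Lower level geodesic strong convexity in a given metric is the standing assumption of \citet{LM}, \citet{HMJT} and \citet{DCS}. A separate line of work replaces convexity by PL-type conditions \citep{SC}. In view of \citet{BCR}, one might expect the two settings to coincide after a change of metric when minimizers are unique. Theorem \ref{thm_karcher} separates them. Our example involves centers of mass with signed weights, which also arise in subdivision schemes \citep{HW}. We prove the uniqueness that we need directly.

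\textbf{Hidden geodesic convexity}. The search for a metric that makes a given function convex goes back to \citet{RC} and \citet{Udr}; see also \citet{Vis}. The closest earlier works are \citet{BCR}, quoted above, and \citet{WY}. The latter give criteria for one function to be convex for some connection, and holonomy criteria for a given connection to be metric. In our setting infinitely many connections make the losses convex, and all of them must be excluded, on all lifts. Lifts in optimization are studied by \citet{LKB}. We know of no earlier obstruction of this kind.

\textbf{Gradient flows and affine functions}. Exactly affine functions and totally geodesic maps obey splitting theorems \citep{Vil,Inn,LS}. Our functions are only approximately affine, on sets of unknown shape, so these theorems do not apply. We use instead the evolution variational inequality \citep{AGS}, with the proof of \citet{DS}. Flowing down to a level set is the retraction of \citet{Sha}, and the comparison of two gradient curves run for different times follows an estimate of \citet{Pet}. The new step is to alternate such flows, and to show that their average duration can be compared around a tripod with almost no loss.

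\section{Preliminaries on Geodesic Convexity and Gradient Flows}
All manifolds are connected, finite dimensional and without boundary, and all metrics are smooth. A smooth function $V$ on a Riemannian manifold $\E$ is called convex if $\Hess V\succeq0$. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{definition}[Admissible function]
A smooth convex function $V$ on $\E$ is admissible if $\E$ is complete or $V$ has compact sublevel sets.
\end{definition}

The flow $S_t$ of $-\grad V$ then exists for all $t\ge0$. This is clear if sublevel sets are compact. If $\E$ is complete, it holds because $\|\grad V\|$ does not increase along the flow. We recall a standard inequality, with a proof that needs neither geodesics nor curvature bounds. Here $D^+$ is the upper right derivative.

\begin{proposition}\label{prop_evi}
Let $V,\tilde V$ be admissible, where $\tilde V=0$ is also allowed. Let $y,\tilde y$ be $C^1$ curves that satisfy $\dot y=-\grad V(y)$ and $\dot{\tilde y}=-\grad\tilde V(\tilde y)$ at some instant. At that instant,
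\begin{equation}\label{evi}
D^+\tfrac12\dist(y,\tilde y)^2\le V(\tilde y)-V(y)+\tilde V(y)-\tilde V(\tilde y).
\end{equation}
In particular, every critical point of $V$ is a global minimizer.
\end{proposition}
\begin{proof}
Let $\gamma:[0,1]\to\E$ be a smooth curve from $p$ to $y$, and put $\gamma_t(r)=S_{rt}(\gamma(r))$. Since $\partial_t\gamma_t=-r\,\grad V$,
\[
\frac{\dd}{\dd t}\frac12\int_0^1\|\partial_r\gamma_t\|^2\dd r
=-\int_0^1\big(\dd V(\partial_r\gamma_t)+r\,\Hess V(\partial_r\gamma_t,\partial_r\gamma_t)\big)\dd r\le V(p)-V(S_ty).
\]
Integrating over $[0,h]$ and taking the infimum over $\gamma$ gives
\[
\tfrac12\dist(S_hy,p)^2-\tfrac12\dist(y,p)^2\le h\big(V(p)-V(S_hy)\big).
\]
Apply this with $p=\tilde S_h\tilde y$, apply it to $\tilde V$ and $\tilde y$ with $p=y$, and add. Dividing by $h$ and letting $h\to0$ proves \eqref{evi} for the two flow lines. The given curves differ from the flow lines by $o(h)$. For the last claim, take constant curves and $\tilde V=0$.
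\end{proof}

The squared distance is locally Lipschitz, so bounds on $D^+$ may be integrated in time.

\section{Convexity with Respect to Affine Connections}
Before turning to metrics, we show that three losses satisfy every necessary condition that involves only a connection.

\begin{proposition}\label{prop_connection}
If $m=3$ and the lower level of \eqref{problem} is well posed, then $\N$ has a torsion-free connection for which $\ell_1,\ell_2,\ell_3$ have positive definite Hessians everywhere. Moreover, each point has a chart in which all three losses are strongly convex.
\end{proposition}
\begin{proof}
Fix a point and a chart, and let $H_i$ be the matrix of second derivatives of $\ell_i$ there. We seek Christoffel symbols, that is, a symmetric vector-valued bilinear form $\Gamma$, such that $H_i-\dd\ell_i\circ\Gamma\succ0$ for all $i$. If there are none, the separation theorem gives matrices $Z_i\succeq0$, not all zero, with
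\[
\sum_iZ_i\otimes\dd\ell_i=0,\qquad\sum_i\tr(Z_iH_i)\le0.
\]
For every $\xi$, the vector $(\xi^\top Z_i\xi)_i$ then lies in the cone $\{x\in\RR^3_+:\sum_ix_i\dd\ell_i=0\}$. This cone is either $\RR^3_+$ or a pointed cone of dimension at most two, so it has linearly independent generators $x^s$. Coordinates with respect to them are linear functions, and hence $Z_i=\sum_sx^s_iY_s$ with $Y_s\succeq0$ not all zero. Well-posedness gives $\sum_ix^s_iH_i\succ0$ for each $s$. Therefore $\sum_i\tr(Z_iH_i)>0$, a contradiction.

The same symbols work in a neighborhood of the point. The condition is convex in the connection, so a partition of unity gives a global one. Its normal coordinates are the required charts.
\end{proof}

\begin{remark}
The proof uses that the cone is simplicial \citep[compare][]{FNT}, and the proposition fails for $m=4$. On $\RR^2$ let $q(y)=3\|y\|^2+2000\|y\|^4$ and
\[
\ell_{1,2}=q+y_1\pm4(y_1^2-y_2^2),\qquad\ell_{3,4}=q-y_1\pm8y_1y_2.
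\]
A weighted sum equals $\beta y_1+y^\top Qy+2000\|y\|^4$, where $-I\preceq Q\preceq7I$ and $\lambda_{\min}(Q)\ge3-\sqrt{8+8\beta^2}$. It is strongly convex if $|\beta|\le1/3$. A critical point whose Hessian is not positive definite would have $\|y\|^2\le1/4000$, and so $|\beta|\le16\|y\|<1/3$. Thus every critical point is a nondegenerate minimum, and the problem is well posed. Let $\Gamma^1$ be the first component of any connection at the origin. Convexity of $\ell_1,\ell_2$ along the axes requires $\tr\Gamma^1\le-4$, while convexity of $\ell_3,\ell_4$ along the diagonals requires $\tr\Gamma^1\ge4$. With three losses no such pointwise argument is available.
\end{remark}

\section{The No-Arbitrage Law and Its Proof}\label{sec_law}
Indices are taken modulo $3$ unless stated otherwise.

\begin{definition}[Tripod]
Let $a_1,a_2,a_3\in[1/2,2]$ and $\eps\in(0,1)$. For smooth functions $f_1,f_2,f_3$ on a manifold $\E$, put
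\[
u_k:=f_{k+1}-f_{k+2}/a_k.
\]
The functions form an $\eps$-tripod with exchange rates $a_k$ if the following hold for every $k$.
\begin{enumerate}[label=\textup{(T\arabic*)},leftmargin=3.2em,itemsep=0pt]
\item $f_k\ge0$.
\item Wherever $f_k\le1$, we have $\min\{f_{k+1},f_{k+2}\}\le f_k+\eps^2$.
\item The set $\{f_k\le\eps/2\}$ contains a point with $u_k\ge1/\eps$ and a point with $u_k\le-1/\eps$.
\end{enumerate}
The tripod is convex for a Riemannian metric if the six functions $3f_k\pm u_k$ are convex and admissible.
\end{definition}

Conditions (T1)--(T3) do not involve a metric. The model is a tree with three legs, where $f_k$ is a coordinate on leg $k$ and vanishes on the other two. The valley $\{f_k=0\}$ is the union of legs $k+1$ and $k+2$, and convexity makes $u_k$ affine on it. So one unit of $f_{k+1}$ has the same length as $a_k$ units of $f_{k+2}$, and going around the tree forces $a_1a_2a_3=1$.

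This is only a heuristic for a manifold. In an unknown metric the valleys may be wide, geodesics in different valleys may stay far apart, and $\grad u_k$ may point across a valley. Without curvature bounds there is no evident limit space either. The conclusion nevertheless holds.

\begin{theorem}[No-arbitrage law]\label{thm_law}
Let $a_1,a_2,a_3\in[1/2,2]$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item If a Riemannian manifold carries a convex $\eps$-tripod with these rates, then $|\log(a_1a_2a_3)|\le C\sqrt\eps$.
\item If $a_1a_2a_3=1$, then for every $\eps$ the hyperbolic plane carries a convex $\eps$-tripod with these rates.
\end{enumerate}
\end{theorem}

The proof of (i) replaces length by the average time that a gradient flow needs to travel back and forth between two levels. We first construct this motion and then establish two lemmas about it. Since $|\log(a_1a_2a_3)|\le3\log2$, we may assume that $\eps$ is below a small absolute constant.

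A \emph{channel} is a triple $(u,f,c)$ with $f\ge0$ and $c\in[1,6]$ such that $V_\pm:=cf\mp u$ are convex and admissible, together with points $z_\pm$ satisfying
\[
f(z_\pm)\le\eps/2,\qquad\pm u(z_\pm)\ge1/(2\eps).
\]
The function $f=(V_++V_-)/(2c)$ is admissible, so $\grad f\ne0$ on $\{f>\eps/2\}$ by Proposition \ref{prop_evi}. Fix a smooth $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,\eps]$ and $1$ on $[\eps+\eps^2,\infty)$. Define smoothed projected gradient fields
\begin{equation}\label{field}
X_\pm:=-\grad V_\pm-\lambda_\pm\,\grad f,\qquad
\lambda_\pm:=\chi(f)\,\frac{\max\{0,-\langle\grad V_\pm,\grad f\rangle\}}{\|\grad f\|^2},
\end{equation}
with $\lambda_\pm=0$ on $\{f\le\eps\}$. These fields are locally Lipschitz. By the Cauchy--Schwarz inequality, $V_\pm$ does not increase along $X_\pm$. Also $\dd f(X_\pm)\le0$ where $\chi(f)=1$, so $\{f\le\eps+\eps^2\}$ is forward invariant.

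Given an interval $[\alpha,\beta]\subset[-20,20]$ of length $\sigma\ge1/8$, put $m_+=-\beta$ and $m_-=\alpha$. A \emph{$\pm$ phase} follows $X_\pm$ until $V_\pm$ first equals $m_\pm$. The \emph{shuttle} with amplitude $\sigma$ starts where a $-$ phase from $z_+$ ends. It then performs a $+$ phase, a $-$ phase, a $+$ phase, and so on.

Consider its first $2K$ phases. Let $t_\pm$ be the total duration of the $\pm$ phases, let $T=(t_++t_-)/2$, and let $\Lambda$ be the time integral of the multiplier $\lambda=\lambda_\pm$ in use. In this section, $O(1)$ denotes a quantity that stays bounded as $K\to\infty$. Unlike $C$, it may depend on the metric and on all other data.

The first lemma shows that the shuttle spends almost equal time in the two directions.

\begin{lemma}\label{lemma_shuttle}
Every phase ends in finite time, and the shuttle stays in
\begin{equation}\label{region}
\{f\le\eps+\eps^2,\ \ \alpha-24\eps\le u\le\beta+24\eps\}.
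\end{equation}
Moreover, $T\to\infty$ as $K\to\infty$, and
\begin{equation}\label{balance}
|t_+-t_-|+\eps^2\Lambda\le C\eps T+O(1).
\end{equation}
\end{lemma}
\begin{proof}
By invariance $f\le\eps+\eps^2$ throughout, so $0\le V_++V_-=2cf\le24\eps$. A $+$ phase therefore starts with $V_+\in[-\alpha,-\alpha+24\eps]$, and $V_+$ decreases toward $-\beta$. A $-$ phase of the shuttle starts with $V_-\in[\beta,\beta+24\eps]$, and $V_-$ decreases toward $\alpha$. This gives \eqref{region}. It also shows that $u\ge\beta$ at the end of a $+$ phase and $u\le\alpha$ at the end of a $-$ phase.

At each instant, apply Proposition \ref{prop_evi} to $V_\pm+\lambda f$, with $\lambda$ frozen at its current value. We have $V_\pm(y)\ge m_\pm$ and $\lambda f(y)\ge\lambda\eps$. Hence for every fixed $p$, during a $\pm$ phase,
\begin{equation}\label{one_point}
D^+\tfrac12\dist(y,p)^2\le V_\pm(p)-m_\pm+\lambda\,(f(p)-\eps).
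\end{equation}
For $p\in\{z_+,z_-\}$ this gives
\begin{equation}\label{far_point}
D^+\tfrac12\dist(y,p)^2\le\mp u(p)+21-\eps\lambda/2.
\end{equation}
For $p=z_\pm$ the right side is at most $-1$. The phase thus stays in a compact set, namely a closed ball if $\E$ is complete and $\{f\le2\eps\}$ otherwise. So it is defined until it ends, and it ends in finite time. This also covers the preliminary phase from $z_+$.

If $T$ stayed bounded, \eqref{far_point} would keep the whole shuttle in a compact set. Then $u$ would have bounded speed and finite total variation. This is impossible, since each phase changes $u$ by at least $\sigma$.

Finally, integrating \eqref{far_point} over the first $2K$ phases gives
\[
u(p)(t_+-t_-)+\eps\Lambda/2\le42T+O(1),\qquad p\in\{z_+,z_-\}.
\]
For one of the two points, the first term is at least $|t_+-t_-|/(2\eps)$. Multiplying by $2\eps$ proves \eqref{balance}.
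\end{proof}

The second lemma says that a larger amplitude takes more time, even when the two shuttles run in distant parts of a valley. It is essential that no constant factor is lost.

\begin{lemma}\label{lemma_compare}
Consider two shuttles, in channels $(u,f,c)$ and $(\tilde u,\tilde f,\tilde c)$. Suppose that at every point of either shuttle,
\[
f\le\eps+2\eps^2,\qquad\tilde f\le\eps+2\eps^2,\qquad|u-\tilde u|\le8\eps.
\]
Then, with the same $K$ for both,
\begin{equation}\label{monotone}
(\sigma-\tilde\sigma)(T-\tilde T)\ge-C\eps(T+\tilde T)-O(1).
\end{equation}
\end{lemma}
\begin{proof}
On both shuttles $|V_\pm-\tilde V_\pm|\le C\eps$. Pair their phases in order. Start the two phases of a pair together, and let the one that ends first wait for the other.

Consider a pair of $\pm$ phases with durations $\tau\ge\tilde\tau$. While both points move, Proposition \ref{prop_evi} gives
\begin{align*}
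D^+\tfrac12\dist(y,\tilde y)^2
&\le(V_\pm-\tilde V_\pm)(\tilde y)-(V_\pm-\tilde V_\pm)(y)+\lambda(f(\tilde y)-\eps)+\tilde\lambda(\tilde f(y)-\eps)\\
&\le C\eps+2\eps^2(\lambda+\tilde\lambda).
\end{align*}
For the remaining time $\tau-\tilde\tau$, the point $\tilde y$ rests on $\{\tilde V_\pm=\tilde m_\pm\}$. By \eqref{one_point}, the derivative is then at most $\tilde m_\pm-m_\pm+C\eps+2\eps^2\lambda$. Over the pair, $\frac12\dist(y,\tilde y)^2$ therefore increases by at most
\[
(\tilde m_\pm-m_\pm)(\tau-\tilde\tau)+C\eps(\tau+\tilde\tau)+2\eps^2\Big(\int\lambda+\int\tilde\lambda\Big).
\]
This expression is symmetric in the two shuttles, so it is also valid when $\tau<\tilde\tau$. We sum over the $2K$ pairs. The final squared distance is nonnegative and the initial one is $O(1)$, so
\[
(\beta-\tilde\beta)(t_+-\tilde t_+)-(\alpha-\tilde\alpha)(t_--\tilde t_-)\ge-C\eps(T+\tilde T)-2\eps^2(\Lambda+\tilde\Lambda)-O(1).
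\]
By \eqref{balance}, we may replace $t_\pm$ by $T$ and $\tilde t_\pm$ by $\tilde T$, and drop the multiplier terms, at a cost of $C\eps(T+\tilde T)+O(1)$. This gives \eqref{monotone}.
\end{proof}

We now arrange twelve shuttles in a cycle, in which each amplitude is the same multiple of the preceding one when the two are measured in common units.

\begin{proof}[Proof of Theorem \ref{thm_law}]
(i) Put $b=(a_1a_2a_3)^{1/6}$, $\sigma_1=1$ and $\sigma_{j+1}=a_j\sigma_j/b^2$. This sequence has period $3$ and lies in $[1/4,4]$. For $j$ modulo $6$, let $s_j=(-1)^j$. In the channel $(s_ju_j,f_j,3)$, consider two shuttles:
\[
P_j\ \text{ on the interval }\ s_j[1,1+\sigma_j],\qquad
Q_j\ \text{ on the interval }\ -s_j[1,1+\sigma_j/b].
\]
Let $Q_j'$ be the shuttle in the channel $(a_js_ju_j,f_j,3a_j)$, with the same points $z_\pm$, whose interval is $a_j$ times that of $Q_j$. All these intervals lie in $[-20,20]$ and have length at least $1/8$.

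For each shuttle define $W=\sigma T$. The fields \eqref{field} of $Q_j'$ are $a_j$ times those of $Q_j$. Hence $Q_j'$ follows the same path as $Q_j$, with all durations divided by $a_j$. Its amplitude is $a_j\sigma_j/b=b\sigma_{j+1}$, and $W(Q_j')=W(Q_j)$.

Lemma \ref{lemma_compare} applies to $(P_j,Q_j)$, since they share a channel. We check that it applies to $(Q_j',P_{j+1})$, using \eqref{region}.
\begin{itemize}[itemsep=0pt]
\item On $Q_j'$ we have $f_j\le\eps+\eps^2$ and $u_j\le-1/2$. Thus $f_{j+2}\ge1/4$, and (T2) gives $f_{j+1}\le\eps+2\eps^2$.
\item On $P_{j+1}$ we have $f_{j+1}\le\eps+\eps^2$ and $u_{j+1}\ge1/2$. Thus $f_{j+2}\ge1/2$, and (T2) gives $f_j\le\eps+2\eps^2$.
\end{itemize}
On both shuttles, therefore,
\[
|a_js_ju_j-s_{j+1}u_{j+1}|=|a_jf_{j+1}-f_j/a_{j+1}|\le8\eps.
\]

In each of these twelve pairs, the amplitudes satisfy $\tilde\sigma=\sigma/b$. So \eqref{monotone} becomes
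\[
(1-1/b)(W-b\tilde W)\ge-C\eps(W+\tilde W)-O(1).
\]
Let $\Sigma=\sum_j\big(W(P_j)+W(Q_j)\big)$. Each term of $\Sigma$ occurs once as $W$ and once as $\tilde W$. Adding the twelve inequalities gives
\[
\frac{(b-1)^2}{b}\,\Sigma\le C\eps\,\Sigma+O(1).
\]
By Lemma \ref{lemma_shuttle}, $\Sigma\to\infty$ as $K\to\infty$. Hence $(b-1)^2/b\le C\eps$, which proves (i).

(ii) Take an ideal triangle in $\HH^2$. Let $\rho_k$ be the signed distance to the side opposite vertex $k$, positive away from the triangle. Normalize the Busemann functions $B_k$ of the vertices so that $B_{k+1}+B_{k+2}=0$ on that side. They are smooth and convex, and
\[
p_k:=\tfrac12(B_{k+1}+B_{k+2})=\log\cosh\rho_k.
\]
Let $\psi=\sum_k\zeta(\rho_k)$, where $\zeta$ is smooth and convex, vanishes on $(-\infty,0]$, and satisfies $\zeta(t)\ge t-1$. The function $\psi$ vanishes on the triangle. It is convex because $\Hess\rho_k\succeq0$ where $\rho_k\ge0$.

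Since $a_1a_2a_3=1$, there are $w_k\in(0,\eps^2/4]$ with $w_{k+2}=a_kw_{k+1}$. Put $f_k=w_kp_k+\psi\ge0$. Then
\[
u_k=\tfrac12w_{k+1}(B_{k+2}-B_{k+1})+(1-1/a_k)\psi.
\]
As $w_{k+1}\le2w_k$, the functions $3f_k\pm u_k$ are nonnegative combinations of $B_{k+1}$, $B_{k+2}$ and $\psi$, so they are convex. On side $k$ we have $f_k=0$ and $u_k$ takes every real value, which gives (T3).

A point with $f_k\le1$ is within distance $2$ of the triangle. Every point of an ideal triangle is within distance $2$ of two of its sides. Hence $p_j\le4$ for some $j\ne k$, and $f_j\le\psi+\eps^2\le f_k+\eps^2$. This is (T2).
\end{proof}

\section{Application to the Robust Karcher Mean Problem}
Let $\N=\HH^n\times\RR^p$ with $n\ge2$ and $p\ge0$, where $\HH^n$ has curvature $-1$. Let $A_1,A_2,A_3\in\HH^n\times\{0\}$ have mutual distance $L$, and put
\[
\ell_i(y)=\dist(y,A_i)^2,\qquad g(x,y)=\sum_{i=1}^3x_i\ell_i(y).
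\]
This includes the $2\times2$ positive definite matrices with the distance $\|\log(A^{-1/2}BA^{-1/2})\|_F$, which form $\HH^2\times\RR$ with distances multiplied by $\sqrt2$. There one may take $A_i=R_i\operatorname{diag}(e^t,e^{-t})R_i^\top$, where $R_i$ is the rotation by the angle $i\pi/3$ and $t$ is large.

We replace the simplex of weights by the twisted triangle
\begin{equation}\label{twisted}
\Delta^\theta:=\Big\{x\in\RR^3:\ \sum_ix_i=1,\ \ \nu_k(x):=x_k+\theta(x_{k+1}-x_{k+2})\ge0\ \text{ for all }k\Big\}.
\end{equation}
The linear map $\nu$ is invertible and preserves $\sum_ix_i$, so it maps $\Delta^\theta$ onto $\Delta_3$. In the weights $\nu(x)$, this is an instance of \eqref{problem} with the three losses
\[
\ell_i^\theta=\frac{(1+\theta^2)\ell_i+(\theta^2+\theta)\ell_{i+1}+(\theta^2-\theta)\ell_{i+2}}{1+3\theta^2}.
\]
For $\theta=0$ it is the usual, geodesically strongly convex, problem.

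\begin{theorem}\label{thm_karcher}
There is an absolute constant $C_0$ such that the following hold whenever $C_0L^{-1/10}\le|\theta|\le1/6$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item The lower level is well posed on $\Delta^\theta$. It is also uniformly PL: for some $\mu>0$,
\[
\|\mathsf{grad}_y\,g(x,y)\|^2\ge2\mu\big(g(x,y)-g(x,y^*(x))\big)\qquad\text{for all }x\in\Delta^\theta,\ y\in\N.
\]
\item No Riemannian metric on $\N$, complete or not, makes $g(x,\cdot)$ convex for all $x\in\Delta^\theta$.
\item More generally, let $\E$ be any Riemannian manifold and $\varpi:\E\to\N$ any surjective map. Let $h_1,h_2,h_3$ be smooth functions on $\E$ with $|h_i-\ell_i\circ\varpi|\le L$. Then the functions $\sum_ix_ih_i$, $x\in\Delta^\theta$, cannot all be convex and admissible.
\end{enumerate}
\end{theorem}

Exchanging $A_2$ and $A_3$ changes the sign of $\theta$, so we assume $\theta>0$ and put
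\[
a:=\frac{1+\theta}{1-\theta}\in(1,7/5].
\]
By enlarging $C_0$, we may assume that $L$ and $\theta L$ exceed any given absolute constant. Write $y=(y_H,y_R)\in\HH^n\times\RR^p$ and $d_i=\dist(y_H,A_i)$, so that $\ell_i=d_i^2+\|y_R\|^2$. Gromov's four-point condition in $\HH^n$ \citep[Chapter III.H]{BH} says that the two largest of the sums $d_i+\dist(A_{i+1},A_{i+2})$ differ by at most an absolute constant $\delta$. Since the triangle is equilateral,
\begin{equation}\label{fourpoint}
\text{the two largest of }d_1,d_2,d_3\text{ differ by at most }\delta.
\end{equation}

The theorem rests on two lemmas. The first shows that the negative weights in $\Delta^\theta$ create no degenerate or unstable critical point.

\begin{lemma}\label{lemma_wellposed}
For $x\in\Delta^\theta$, the Hessian of $g(x,\cdot)$ is positive definite at every critical point.
\end{lemma}
\begin{proof}
The Euclidean factor only adds $\|y_R\|^2$ to $g$, so we take $p=0$. If $x\ge0$, then $g(x,\cdot)$ is strongly convex. Otherwise, after a cyclic relabeling, $x_3=-\omega<0$. The constraints $\nu_3\ge0$ and $\nu_2\ge0$ read $\omega\le\theta(x_1-x_2)$ and $x_2\ge\theta(x_1+\omega)$. Together with $x_1=1+\omega-x_2$, they give
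\begin{equation}\label{weights}
1>x_1>x_2\ge a\omega,\qquad\omega\le(x_1-x_2)/6.
\end{equation}

\emph{Location of a critical point $y$.} It satisfies $\sum_ix_i\Exp_y^{-1}(A_i)=0$. In the hyperboloid model, $\Exp_y^{-1}(A_i)=\frac{d_i}{\sinh d_i}(A_i-y\cosh d_i)$, with the usual limit at $d_i=0$. Thus
\[
\sum_ic_iA_i=qy,\qquad c_i=\frac{x_id_i}{\sinh d_i},\qquad q=\sum_ix_id_i\coth d_i.
\]
Taking Lorentz products with $A_3$ and $A_j$ and subtracting,
\[
q(\cosh d_3-\cosh d_j)=(\cosh L-1)(c_j-c_3)>0,\qquad j=1,2.
\]
If $q<0$, then $d_3$ is the smallest distance. Since $d\coth d$ is increasing, this gives $q\ge d_3\coth d_3>0$, a contradiction. So $q>0$ and $d_3>M:=\max\{d_1,d_2\}\ge L/2$. By \eqref{fourpoint}, $d_3\le M+\delta\le6M/5$. The triangle inequality in the tangent space and \eqref{weights} now yield
\[
x_1d_1-x_2d_2\le\omega d_3\le(x_1-x_2)M/5.
\]
This excludes $d_1\ge d_2$. So $M=d_2$, and
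\[
x_1(d_2-d_1)\ge\tfrac45(x_1-x_2)d_2\ge4\omega d_3.
\]
Put $r=2d_2-L$. Since $L\le d_1+d_2$, we have $r\ge d_2-d_1$, and therefore
\begin{equation}\label{depth}
r\ge4\omega d_3,\qquad r\ge\tfrac25(1-x_2/x_1)L.
\end{equation}

\emph{The Hessian at $y$.} Let $n_i$ be a unit vector at $y$ pointing to $A_i$, chosen arbitrarily if $d_i=0$. The hyperbolic law of cosines gives
\begin{equation}\label{angle}
\|n_2-n_3\|^2=\frac{2(\cosh L-\cosh(d_3-d_2))}{\sinh d_2\sinh d_3}\le\frac{4\sinh^2(L/2)}{\sinh^2d_2}\le4e^{-r}.
\end{equation}
Let $\varphi(d)=d\coth d-1$, so that $\max\{0,d-1\}\le\varphi(d)\le d$. For a unit vector $\xi$, let $s_i$ be the norm of the component of $n_i$ orthogonal to $\xi$. Then $|s_2-s_3|\le\|n_2-n_3\|$, and
\[
\tfrac12\Hess g(\xi,\xi)=1+\sum_ix_i\varphi(d_i)s_i^2\ge1+x_2\varphi(d_2)s_2^2-\omega\varphi(d_3)s_3^2.
\]
Since $\theta L$ is large, $\varphi(d_3)/\varphi(d_2)\le(d_2+\delta)/(d_2-1)\le1+\theta$. By \eqref{weights},
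\[
\varrho:=\frac{\omega\varphi(d_3)}{x_2\varphi(d_2)}\le(1+\theta)\frac{\omega}{x_2}\le1-\theta.
\]
We use $s_3^2\le s_2^2/\varrho+(s_3-s_2)^2/(1-\varrho)$, followed by \eqref{angle} and \eqref{depth}, to get
\[
\tfrac12\Hess g(\xi,\xi)\ge1-\frac{4\omega d_3e^{-r}}{1-\varrho}\ge1-\frac{re^{-r}}{1-\varrho}.
\]
If $x_2\ge3\omega$, then $\varrho\le1/2$ and the right side is at least $1-2/e>0$. If $x_2<3\omega$, then \eqref{weights} gives $x_2<x_1/3$, and \eqref{depth} gives $r\ge L/4$. Since $1-\varrho\ge\theta\ge1/L$, the right side is then at least $1-\frac14L^2e^{-L/4}>0$.
\end{proof}

The second lemma finds a tripod in the problem. It uses only the values of the losses, and so it applies to every lift.

\begin{lemma}\label{lemma_tripod}
Let $\E$, $\varpi$ and $h_i$ be as in Theorem \ref{thm_karcher}(iii). Put $C_1=3\delta+1$, $\eps=(36C_1/L)^{1/5}$, $R=C_1/\eps^2$ and
\[
f_k:=\frac{1}{LR}\Big(\frac{h_{k+1}+h_{k+2}}2-\frac{L^2}4+L\Big).
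\]
These functions form an $\eps$-tripod with rates $a_1=a_2=a_3=a$. Up to an additive constant, each $3f_k\pm u_k$ is a positive multiple of $\sum_ix_ih_i$ for some $x\in\Delta^\theta$.
\end{lemma}
\begin{proof}
Since $L$ is large, $\eps\le1/8$ and $3R/\eps\le L/2$. Property (T1) follows from $d_{k+1}+d_{k+2}\ge L$.

For (T2), suppose that $f_k\le1$ at a point of $\E$. At its image, $(d_{k+1}^2+d_{k+2}^2)/2\le L^2/4+LR\le5L^2/4$, so all $d_i\le3L$. By \eqref{fourpoint}, the two largest $\ell_i$ differ by at most $6\delta L$. Hence the two largest $h_i$ differ by at most $2C_1L$. Since
\begin{equation}\label{difference}
f_i-f_j=\frac{h_j-h_i}{2LR},
\end{equation}
the two smallest $f_i$ differ by at most $C_1/R=\eps^2$. This implies (T2).

For (T3), let $s=\pm3R/\eps$. Take a preimage of the point of the segment $[A_{k+1},A_{k+2}]$ with $d_{k+1}=L/2-s$ and $d_{k+2}=L/2+s$. There,
\[
f_k\le\frac{s^2+2L}{LR}=\frac\eps4+\frac2R\le\frac\eps2.
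\]
By \eqref{difference}, $f_{k+1}-f_{k+2}$ is within $1$ of $\pm3/\eps$. By (T2), the smaller of $f_{k+1},f_{k+2}$ is at most $1$. For the positive sign we get $u_k\ge3/\eps-1\ge1/\eps$. For the negative sign we get $u_k\le1-(3/\eps-1)/2\le-1/\eps$.

Finally, let $v^k$ be the vector with entry $0$ in position $k$ and $1$ in the other two. Up to the factor $2LR$, the coefficients of $(h_1,h_2,h_3)$ in $f_k$ and $u_k$ are $v^k$ and $v^{k+1}-v^{k+2}/a$. On these two vectors, $(\nu_k,\nu_{k+1},\nu_{k+2})$ takes the values
\[
(0,\ 1+\theta,\ 1-\theta)\qquad\text{and}\qquad\big(0,\ -(1-\theta)/a,\ 1+\theta\big).
\]
Three times the first, plus or minus the second, is nonnegative and nonzero. As $\sum_k\nu_k(x)=\sum_ix_i$, the last claim follows from \eqref{twisted}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_karcher}]
(i) Let $D=\dist(y,A_1)$. We have $|\dist(y,A_i)-D|\le L$, and $\Exp_y^{-1}$ is $1$-Lipschitz on a Hadamard manifold. Since $\sum_ix_i=1$, it follows that, as $D\to\infty$ and uniformly on $\Delta^\theta$,
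\begin{equation}\label{infinity}
g(x,y)/D^2\to1,\qquad\|\mathsf{grad}_y\,g(x,y)\|/D\to2.
\end{equation}
So sublevel sets are compact. By Lemma \ref{lemma_wellposed}, every trajectory of the negative gradient flow converges to a nondegenerate local minimizer. The basins of these minimizers are disjoint open sets covering the connected manifold $\N$, so there is only one. This proves well-posedness, and $y^*$ is smooth by the implicit function theorem.

The PL inequality holds with a uniform constant near the compact graph of $y^*$, where the Hessian is uniformly positive. It holds for large $D$ by \eqref{infinity}. On the remaining compact set the gradient does not vanish, so it holds there too.

(iii) Suppose that all the functions $\sum_ix_ih_i$ are convex and admissible. Then the tripod of Lemma \ref{lemma_tripod} is convex, and Theorem \ref{thm_law} gives
\[
6\theta\le3\log a\le C\sqrt\eps\le CL^{-1/10}.
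\]
This is a contradiction once $C_0$ is large enough.

(ii) Apply (iii) with $\E=\N$ in the proposed metric, $\varpi$ the identity and $h_i=\ell_i$. Admissibility is automatic, because the sublevel sets are compact by (i).
\end{proof}

\begin{remark}
By part (i) and \citet[Theorem 1.10]{BCR}, each single $g(x,\cdot)$ is convex in a complete flat metric of its own. By Proposition \ref{prop_connection}, one affine connection makes all of them strictly convex. Only a common metric is missing. This does not mean that hypergradient methods fail on the example. It means that no choice of metric, and no admissible overparametrization, brings it under the assumptions of \citet{LM}.
\end{remark}

\section{Conclusion}
A well-posed lower level problem need not be geodesically convex in any metric. Convexity in a common metric forces the exchange rates of a tripod to be free of arbitrage, in every dimension and for every curvature. The robust Karcher mean satisfies this law, and for widely separated data a small twist of its weights violates it while preserving well-posedness.

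Several questions remain. The law is exact for tripods, but we have not characterized all the families that admit a metric. We also do not claim that the exponent $1/10$ in Theorem \ref{thm_karcher} is optimal. Finally, Proposition \ref{prop_connection} suggests studying bilevel algorithms that use only a connection, since with three losses a suitable connection always exists.

\end{document}
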